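# Approximate Sparsity and Global Variable Selection for Incrementally Stable Lipschitz NARX Systems with Gaussian-Type Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Consider the stationary system $y_{k+1}=f(y_k,\cdots,y_{k+1-p},u_k,\cdots,u_{k+1-q})+\varepsilon_{k+1}$, where $f(\cdot)$ is unknown, $p,q\le n$, and the input may contain feedback. Suppose that the system is Lipschitz and has finite incremental gain, both in the maximum norm, and that the signals have bounded means. The noise and the input dither are Gaussian or similarly log-concave. No sparsity is assumed. It is proved that, to any prescribed mean square accuracy, $f(\cdot)$ can be replaced by a function of boundedly many of the last $2n$ observations. The bound is large, but it does not depend on $n$. Such variables can be selected, with high probability, from one record of length $3n+N_0$, where $N_0$ does not depend on $n$ either. For bounded autoregressions with Gaussian noise, the results cover every Lipschitz constant below one. For every Lipschitz constant above one, a number of variables linear in $n$, and a number of data exponential in $n$, can be necessary.**

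## I. INTRODUCTION

A standard model in nonlinear identification is the nonlinear autoregressive system with exogenous inputs (NARX),

$$y_{k+1}=f(y_k,\cdots,y_{k+1-p},u_k,\cdots,u_{k+1-q})+\varepsilon_{k+1},\tag{1}$$

with input $u_k$, output $y_k$ and noise $\varepsilon_k$. Local averaging estimates of $f(\cdot)$ need a number of data exponential in $p+q$. Variable selection tries to escape this *curse of dimensionality* by finding a few variables that carry the dynamics.

Ren, Zhao and Gao [1], following [2][3], select the variables that have nonzero partial derivatives at a given point. They leave global selection for future research. Global methods include derivative averaging [4], additive models [5], and inverse and contour regression [6]; see [7] for independent data. All of these reduce the dimension only if few variables contribute, and this is a hypothesis on the unknown system. Finite-sample theory for contractive systems [8][9] uses stability to control the dependence of the data. Its bounds involve the metric entropy of the model class, which for Lipschitz functions in the uniform norm is exponential in the order. Fading-memory theory [10] prescribes how the importance of a lag decays.

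The closest results come from a different area. Extending Friedgut's junta theorem [11], Austin [12] proved that a function of independent Gaussian or uniform variables that is Lipschitz in the maximum norm is close to a function of boundedly many of them. Further product measures are treated in [13], and a statistical application on the Boolean cube is given in [14]. Austin asked which dependent measures have this property. Related influence inequalities are known for Markov random fields of bounded degree [15]. These results do not cover the regressors of (1), whose law is created by $f(\cdot)$ itself and has interactions of unbounded degree.

This paper makes three contributions, under assumptions A1)–A4) below. These ask for Gaussian-type noise and for bounds on the Lipschitz constant, the incremental gain and the mean.

First, approximate sparsity is shown to follow from stability. At each accuracy, a number of lags independent of the orders suffices, provided that lags up to twice the order are allowed. Austin's argument only gives sparsity in the unobserved noise. This cannot simply be inverted, since recovering one noise value requires all the regressors. The main new step is an entropy argument that passes from the noise to the observations.

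Second, such lags are selected from a record whose length is linear in the order. When the noise densities are known, a logarithmic prediction rate independent of the order is also obtained.

Third, for bounded Gaussian autoregressions, these conclusions are shown to fail for every Lipschitz constant above one. Thus the curse of dimensionality sets in at the boundary of contraction.

Section II formulates the problem and gives the algorithm. Section III contains the theoretical results, Section IV gives two examples, and Section V concludes.

## II. VARIABLE SELECTION ALGORITHM FOR STABLE NONPARAMETRIC SYSTEMS

Let $n\ge\max(p,q,2)$. Set $x_k\triangleq[y_k,u_k]^T$ and $\varphi_k\triangleq(x_k,\cdots,x_{k+1-n})$, and regard $f$ as a function of $\varphi_k$. The input is $u_{k+1}=\kappa(\varphi_k)+w_{k+1}$, where the controller $\kappa$ may be unknown. The choice $\kappa=0$ gives an iid input. With $\Phi\triangleq[f,\kappa]^T$ and $e_k\triangleq[\varepsilon_k,w_k]^T$,

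$$x_k=m_k+e_k,\qquad m_k\triangleq\Phi(\varphi_{k-1}).\tag{2}$$

For vectors, $|\cdot|$ is the maximum norm. For a set $J$ of lags, $x_{k-J}\triangleq(x_{k-j})_{j\in J}$. All expectations refer to the stationary solution.

*Definition 1:* A set $J\subset\{1,\cdots,2n\}$ is a *contributing set at accuracy* $\alpha$ if, for some measurable $g$,

$$E\big(f(\varphi_{k-1})-g(x_{k-J})\big)^2\le\alpha.\tag{3}$$

---

**Algorithm 1** Global Variable Selection

**Initialization:** Observations $\{x_k\}_{k=1-2n}^N$, an integer $K$, a mesh $\eta>0$, and a positive multiple $B$ of $\eta$. Let $[\cdot]$ round each coordinate to the nearest point of $\eta\mathbb Z\cap[-B,B]$, and set $Y_k\triangleq[x_k]$.

**Step 1. Running sums.** For each $J\subset\{1,\cdots,2n\}$ with $|J|\le K$ and each possible value $a$ of $Y_{k-J}$, compute

$$N_J(a)=\sum_{k=1}^N1\{Y_{k-J}=a\},\qquad M_J(a)=\sum_{k=1}^N[y_k]\,1\{Y_{k-J}=a\}.$$

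**Step 2. Variable selection.** With the convention $0/0=0$, set

$$\hat J\in\underset{J}{\operatorname{argmax}}\sum_a\frac{M_J(a)^2}{N_J(a)},\qquad\hat g(a)=\frac{M_{\hat J}(a)}{N_{\hat J}(a)}.\tag{4}$$

---

*Remark 1:* The pair (4) minimizes $\sum_k([y_k]-g(Y_{k-J}))^2$ over $J$ and $g$. A new observation changes two numbers for each $J$. For fixed $K$, $\eta$ and $B$, the cost of an update is therefore polynomial in $n$ and does not grow with $N$. The algorithm itself is elementary. What needs proof is that its parameters can be chosen independently of $n$.

## III. THEORETICAL PROPERTIES OF ALGORITHM

The assumptions involve one constant $L\ge1$.

A1) $\{\varepsilon_k\}$ and $\{w_k\}$ are mutually independent iid sequences with densities $\exp(-V_1)$ and $\exp(-V_2)$. Each $V_i$ is even and $C^2$, with $1/L\le V_i''\le L$.

A2) $|\Phi(a)-\Phi(b)|\le L|a-b|$ for all $a,b\in\mathbb R^{2n}$.

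A3) If $x,x'$ are the responses of (2), from the zero state, to deterministic sequences $e,e'$, then for every $T$,
$$\max_{1\le k\le T}|x_k-x_k'|\le L\max_{1\le k\le T}|e_k-e_k'|.$$

A4) The stationary solution satisfies $|Ex_k|\le L$.

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $L$ and may change from line to line.

*Remark 2:* A1) includes Gaussian noise. A2) bounds the $\ell_1$ norms of the gradients of $f$ and $\kappa$ at each point. It holds for smooth functions with bounded partial derivatives and few locally contributing variables in the sense of [1], however these variables change from point to point. A3) is incremental bounded-input bounded-output stability of the closed loop. It holds with constant $1/(1-\lambda)$ if $\Phi$ is $\lambda$-Lipschitz with $\lambda<1$, but it also allows an unstable plant under a stabilizing controller.

By Caffarelli's theorem (see Appendix), each coordinate of $e_k$ is an increasing $\sqrt L$-Lipschitz function of the corresponding coordinate of an iid sequence $\xi_k\sim\mathcal N(0,I_2)$. The first lemma gives sparsity in these unobserved variables.

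*Lemma 1:* Under A1)–A3), system (2) has a unique stationary solution, and it has the form $x_k=F(e_k,e_{k-1},\cdots)$. If A4) also holds, then

$$\Pr(|m_k|>t)\le C\exp(-ct^2),\qquad t\ge0.\tag{5}$$

Moreover, for each $\delta\in(0,\frac12)$ there are a nonempty set $S$ of positive integers and an $\mathbb R^2$-valued polynomial $\Psi$ such that

$$E|m_k-\Psi(\xi_{k-S})|^2\le\delta^2,\tag{6}$$

$$|S|\le\exp(C\delta^{-2}),\qquad\max S\le Cn\log(n/\delta),\qquad\deg\Psi\le C\delta^{-2}.\tag{7}$$

*Proof:* The argument follows [11][12] and is given in Appendix A. ∎

For $\eta\in(0,\frac12)$, let $\langle\cdot\rangle$ denote rounding to $\eta\mathbb Z^2$, without truncation. Let $H$ denote Shannon entropy, and put

$$\delta\triangleq\eta^3,\quad\omega\triangleq\eta^2\log(1/\eta),\quad X_k\triangleq\langle x_k\rangle,\quad\mathscr F_k\triangleq\sigma(e_j,j\le k),\quad H^*\triangleq H(X_1|\mathscr F_0).$$

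Thus $H^*$ is the smallest logarithmic loss attainable in predicting $X_k$ from the past. Write $Z_i^j\triangleq(Z_i,\cdots,Z_j)$. The next lemma is a version, uniform in $n$, of the continuity of entropy in Ornstein's distance [16].

*Lemma 2:* Assume A1)–A4) and $N\ge n$. There is a conditional probability mass function $Q$, determined by $\Phi$, the noise densities, $\eta$ and $N$, with the following property.

Let $\mathscr A$ be a $\sigma$-algebra independent of $\{e_k\}$. Suppose that, for every $k$, $z_k-e_k$ is $\mathscr F_{k-1}\vee\mathscr A$-measurable and $E|z_k-x_k|\le4\delta$. Then $Z_k\triangleq\langle z_k\rangle$ satisfies

$$E\big[-\log Q(Z_1^N|Z_{1-n}^0)\big]\le N(H^*+C\omega),\tag{8}$$

$$H^*\le H(Z_1|\mathscr F_0\vee\mathscr A)+C\omega.\tag{9}$$

*Proof:* See Appendix B. ∎

*Lemma 3:* Assume A1)–A4). Let $q$ be an $\mathscr F_{k-1}$-measurable random probability mass function on $\eta\mathbb Z^2$. Let $g$ be the smallest median of its first marginal, truncated to $[-B_0,B_0]$, where $B_0=C\sqrt{\log(1/\eta)}\ge1$ with $C$ large enough. Then

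$$E\big(f(\varphi_{k-1})-g\big)^2\le C\big(E[-\log q(X_k)]-H^*+\eta^2\big)\log(1/\eta).\tag{10}$$

*Proof:* See Appendix C. ∎

We can now prove the main result.

*Theorem 1:* Assume A1)–A4). For every $\alpha\in(0,1)$ there is a contributing set $J\subset\{1,\cdots,2n\}$ at accuracy $\alpha$ with

$$|J|\le\exp\big(\exp(C\alpha^{-4})\big).$$

The constant $C$ depends only on $L$, and not on $n$.

*Proof:* We cut the time axis into pieces of bounded cardinality and build a process close to $\{x_k\}$ whose pieces are independent. By Lemma 2, this process is almost as predictable as $\{x_k\}$. By independence, only one piece is useful for predicting it.

Fix $\eta$, take $S$ and $\Psi$ from Lemma 1, and let $s=|S|$. By (5), $E|m_k|\le C_1$ for some $C_1\ge1$ depending only on $L$. Put $\vartheta=\delta/(2C_1s)$.

*Step 1. An almost invariant set.* Let

$$A_r=\Big\{\sum_{j\in S}a_jj:\ a_j\in\{0,\cdots,r\}\Big\},\qquad R=\lceil4s^2/\vartheta^2\rceil.$$

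Some $r<R$ satisfies $|A_{r+1}|\le(1+\vartheta)|A_r|$. Otherwise we would have

$$|A_R|>(1+\vartheta)^R\ge\exp(s\sqrt R)\ge(R+1)^s,$$

which is impossible. Set $A=A_r$. For $j\in S$, both $A$ and $A+j$ lie in $A_{r+1}$. Hence

$$|A\,\triangle\,(A+j)|\le2\vartheta|A|\quad(j\in S),\qquad|A|\le\exp\big(\exp(C\delta^{-2})\big).\tag{11}$$

*Step 2. A random partition.* We tile by almost invariant sets, in the spirit of [17], using the random-minimum device of [18]. Let $U=\{U_t\}_{t\in\mathbb Z}$ be iid uniform on $[0,1]$ and independent of the noise. Let $\ell(k)$ be the minimizer of $U_t$ over $t\in k+A$. The pieces $\Pi_t=\{k:\ell(k)=t\}$ partition $\mathbb Z$. Since $\Pi_t\subset t-A$, each has at most $|A|$ elements.

If the minimum of $U$ over $(k+A)\cup(k-j+A)$ is attained in the intersection, then $\ell(k)=\ell(k-j)$. So (11) gives

$$\Pr\big(k-S\not\subset\Pi_{\ell(k)}\big)\le2s\vartheta=\delta/C_1.\tag{12}$$

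*Step 3. Decoupling.* For each $t$, let $e^{(t)}$ be the sequence that equals $e$ on $\Pi_t$ and equals a fresh independent copy of the noise elsewhere. Different copies are used for different $t$. Define

$$z_k=F\big(e^{(t)}_k,e^{(t)}_{k-1},\cdots\big),\qquad k\in\Pi_t.$$

Given $U$, the sequences $e^{(t)}$ are independent, and each has the law of $e$. Hence, given $U$, the blocks $(z_k)_{k\in\Pi_t}$ are independent, and each has the law of $(x_k)_{k\in\Pi_t}$.

Let $\mathscr A$ be generated by $U$ and the copies. Then $z_k-e_k$ is $\mathscr F_{k-1}\vee\mathscr A$-measurable. If $k-S\subset\Pi_{\ell(k)}$, then by (6) both $x_k-e_k$ and $z_k-e_k$ are approximated by the same variable $\Psi(\xi_{k-S})$, so $E(|z_k-x_k|\mid U)\le2\delta$. In every case, $E(|z_k-x_k|\mid U)\le2C_1$. By (12), $E|z_k-x_k|\le4\delta$.

*Step 4. Entropy.* Apply (8) with $N=n$. Entropy is at most the expected logarithmic loss, and conditioning reduces it. The chain rule therefore gives

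$$\sum_{k=1}^nH(Z_k|Z_{1-n}^{k-1},U)\le H(Z_1^n|Z_{1-n}^0)\le n(H^*+C\omega).$$

For a fixed value of $U$, Step 3 shows that the $k$-th term equals $H(X_k|X_{k-J})$, where

$$J=\{1\le j\le k+n-1:\ \ell(k-j)=\ell(k)\}.$$

Consequently, some deterministic $J\subset\{1,\cdots,2n\}$ with $|J|\le|A|$ satisfies $H(X_k|X_{k-J})\le H^*+C\omega$.

Apply Lemma 3 to the conditional law of $X_k$ given $X_{k-J}$. This gives a function $g$ with

$$|g|\le B_0,\qquad E\big(f(\varphi_{k-1})-g(X_{k-J})\big)^2\le C\eta^2\log^2(1/\eta).\tag{13}$$

Take $\eta=c\alpha^{2/3}$ and use (11). ∎

It follows that the conclusion of Austin's theorem holds for these dependent processes, if the selected lags are not restricted in position.

*Corollary 1:* Assume A1)–A4), and let $G=G(x_{k-1},\cdots,x_{k-T})$ be real-valued and $1$-Lipschitz in the maximum norm. For every $\alpha\in(0,1)$ there are a set $J$ of positive lags and a function $g$ with $E(G-g(x_{k-J}))^2\le\alpha$, where $|J|$ is bounded in terms of $\alpha$ and $L$ only.

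*Proof:* By Appendix A and A3), $G$ is an $L^2$ limit of $L$-Lipschitz functions $G'$ of finitely many noise values. The last part of Appendix A shows that $G'$ is close to $E(G'|e_{k-S})$ for a set $S$ whose size depends only on $L$ and the accuracy. This conditional expectation is $L$-Lipschitz in $e_{k-S}$.

Theorem 1 also applies to $\kappa$, by symmetry. Hence each $e_{k-j}=x_{k-j}-m_{k-j}$ is within mean square $2\alpha'$ of a function of boundedly many observations. Substituting these functions causes a mean square error of at most $2L^2|S|\alpha'$. Choose $\alpha'$ small enough. ∎

For deterministic $(J,g)$, put $\mathcal E(J,g)\triangleq E(f(\varphi_{k-1})-g(Y_{k-J}))^2$. Then $\mathcal E(\hat J,\hat g)$ is the error of the selected model on a new trajectory.

*Theorem 2:* For every $\alpha\in(0,1)$ there are $K,\eta,B,N_0$, depending only on $\alpha$ and $L$, such that under A1)–A4) Algorithm 1 satisfies

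$$\Pr\big(\mathcal E(\hat J,\hat g)\le\alpha\big)\ge1-\alpha\qquad\text{for all }N\ge\max(n,N_0).$$

Moreover, with probability one, $\mathcal E(\hat J,\hat g)\le\alpha$ for all sufficiently large $N$.

*Proof:* Let $\beta=\alpha/20$. Choose $\eta\le\sqrt\beta$ so that the right side of (13) is at most $\beta$, and let $K$ be the corresponding bound on $|J|$. By (5) and A1), we can then choose $B\ge B_0$ so large that $E([y_k]-y_k)^2\le\beta$ and the pair in (13) has $\mathcal E(J,g)\le4\beta$.

Put $\bar m=E([y_k]|\mathscr F_{k-1})$. Then $E(\bar m-f(\varphi_{k-1}))^2\le\beta$, and

$$E\big([y_k]-g(Y_{k-J})\big)^2=E([y_k]-\bar m)^2+E\big(\bar m-g(Y_{k-J})\big)^2.$$

Suppose that the empirical version of the left side is within $\beta$ of its expectation, for all $|J|\le K$ and $|g|\le B$. By Remark 1, the last term is then at most $9\beta+2\beta$ at $(\hat J,\hat g)$. Hence $\mathcal E(\hat J,\hat g)\le(\sqrt{11}+1)^2\beta<\alpha$.

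Let $\Delta$ be the largest difference between the empirical frequency and the probability of a value of $(Y_k,Y_{k-J})$, over all values and all $|J|\le K$. The supposition holds when $\Delta$ is below a threshold that depends only on $\alpha$ and $L$. By Markov's inequality, it remains to make $E\Delta$ small uniformly in $n\le N$.

Apply Lemma 1 with a new accuracy $\delta'$, and put $Y_k'=[e_k+\Psi(\xi_{k-S})]$. By (18) in Appendix B, $\Pr(Y_k\ne Y_k')\le C\delta'/\eta$. Replacing $Y$ by $Y'$ changes each probability by at most $C(K+1)\delta'/\eta$. It changes each frequency by at most

$$(K+1)N^{-1}\,\#\{-2n<k\le N:\ Y_k\ne Y_k'\},$$

a bound that does not depend on $J$.

Let $M=(K+1)(|S|+1)$. Each frequency for $Y'$ depends on at most $MN$ of the $\xi_j$, and each $\xi_j$ changes it by at most $M/N$. By the bounded differences inequality, it deviates by more than $t$ with probability at most $2\exp(-2Nt^2/M^3)$. There are at most $(2N+1)^K$ sets $J$. Therefore

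$$E\Delta\le C(K+1)\delta'/\eta+C'\sqrt{M^3\log N/N},$$

where $C'$ depends only on $\alpha$ and $L$. Choose first $\delta'$ and then $N_0$.

Finally, $\{x_k\}$ is a stationary function of an iid sequence, so it is ergodic. Hence $\Delta\to0$ almost surely. ∎

For prediction alone, the required number of data is singly exponential in a power of $1/\alpha$.

*Theorem 3:* Fix $L$, noise densities satisfying A1), and $N\ge n$. There are predictors $\hat y_k=\hat y_k(x_{1-n},\cdots,x_{k-1})$ such that, for every $\Phi$ satisfying A2)–A4),

$$\frac1N\sum_{k=1}^NE\big(\hat y_k-f(\varphi_{k-1})\big)^2\le C(\log N)^{-1/7}.\tag{14}$$

*Proof:* We mix over a finite net as in [19], but the net is built on responses to the noise. Drive all systems by the same noise. For fixed $S$, the polynomials of Lemma 1 lie in an $L^2$ ball of radius $C$ in a space of dimension at most

$$2(2|S|+1)^{C\delta^{-2}}\le\exp(C\delta^{-4}).$$

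Group the systems by $S$ and by the nearest point of a $\delta$-net of this ball. By (7), the number $\mathcal M$ of groups satisfies $\log\mathcal M\le\exp(C\delta^{-4})\log n$. Two systems in one group have $E|x_k-x_k'|\le4\delta$.

Choose a representative of each group, and let $\bar Q$ be the average of their mass functions from Lemma 2. Let $q_k$ be the conditional law of $X_k$ given $X_{1-n}^{k-1}$ under $\bar Q$. Apply (8) and (9) to the representative of the true group, taking the true trajectory as $z$. With $H^*$ now denoting the value for the true system, we obtain

$$\sum_{k=1}^NE[-\log q_k(X_k)]\le\log\mathcal M+N(H^*+C\omega).$$

Let $\hat y_k$ be the truncated median of Lemma 3. The left side of (14) is then at most $C(\omega+N^{-1}\log\mathcal M)\log(1/\eta)$.

For large $N$, take $\delta=C_2(\log N)^{-1/4}$, with $C_2$ so large that $\log\mathcal M\le\sqrt N\log N$. The bound becomes $C(\log N)^{-1/6}(\log\log N)^2$, which implies (14). For bounded $N$, take $\hat y_k=0$. ∎

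Now consider autoregressions with $f:\mathbb R^n\to[-1,1]$ and standard Gaussian noise, with an irrelevant standard Gaussian iid input. If $f$ is $\lambda$-Lipschitz with $\lambda<1$, Theorems 1–3 hold with $L=1/(1-\lambda)$. The constant one cannot be improved.

*Theorem 4:* For every $\lambda>1$ there is $c_\lambda>0$ such that, for all large $n$, some finite family of these autoregressions, each $\lambda$-Lipschitz in the maximum norm and with a unique stationary solution, has the following properties.

(i) No member has a contributing set at accuracy $1/3$ with at most $c_\lambda n$ elements.

(ii) For every $N\le\exp(c_\lambda n)$ and every choice of predictors, the left side of (14) is at least $1/3$ for some member.

*Proof:* A gain above one lets the system correct its own noise and replay an arbitrary-looking sequence of exponential length, as in associative sequence memories [20]. The difficulty is to make this behavior dominate the stationary law when the gain is close to one. See Appendix D. ∎

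## IV. EXAMPLES

Two examples show that exponential dependence on the accuracy cannot be avoided. In both, $u_k$ and $\varepsilon_k$ are iid $\mathcal N(0,1)$, and A1)–A4) hold with $L=2$.

*Example 1:* Let $n=2^M$ and

$$y_k=\max_{1\le i\le M}u_{k-2^i}-\mu_M+\varepsilon_k,$$

where $\mu_M$ is the mean of the maximum. At almost every point, exactly one variable contributes in the sense of [1].

The positive differences $2^i-2^{i'}$ are distinct, so $x_{k-J}$ involves at most $2|J|$ of the $M$ inputs in the maximum. Suppose that $|J|\le M/4$. Conditional expectations given two disjoint sets of $2|J|$ of these inputs are independent and have equal variance. Hence $x_{k-J}$ explains at most half of the variance of the maximum. This variance is of order $1/\log M$. So the bound in Theorem 1 must be at least $\exp(c/\alpha)$ for small $\alpha$.

*Example 2:* Let $r=\lceil\log_24N\rceil\le n\le N$. For $h:\{\pm1\}^r\to\{\pm1\}$, let

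$$y_k=h(\operatorname{sgn}u_{k-1},\cdots,\operatorname{sgn}u_{k-r})\min(1/r,|u_{k-1}|,\cdots,|u_{k-r}|)+\varepsilon_k.$$

Choose $h$ uniformly at random. The sign patterns at two different times agree with probability $2^{-r}$. So with probability at least $1/2$ the current pattern has not entered any observed output, and then its value under $h$ is an unpredictable fair sign. Independently of the signs, the minimum equals $1/r$ with probability at least $(1-0.8/r)^r\ge0.2$. Thus the bound in (14) cannot be smaller than $c(\log N)^{-2}$.

## V. CONCLUSION

Under A1)–A4), a NARX system is close to a model with a bounded number of variables, whatever its order. Such a model can be found from a record whose length is linear in the order. For bounded Gaussian autoregressions, this holds for every Lipschitz constant below one and fails for every constant above one.

The results concern approximation under the stationary law, not exact recovery of every variable on which $f(\cdot)$ depends. The constants are too large for direct numerical use, and no efficient implementation is claimed for Theorem 3. It remains open whether the double exponential in Theorem 1 is necessary, whether lags up to $n$ suffice, and what happens at $\lambda=1$.

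## APPENDIX

We first state the standard results used in the proofs.

*Lemma 4:*

(a) [21] If $V''\ge1/L$, the increasing map that carries $\mathcal N(0,1)$ to the density $\exp(-V)$ is $\sqrt L$-Lipschitz.

(b) [22] A function of a standard Gaussian vector that is $\Lambda$-Lipschitz in the Euclidean norm deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/(2\Lambda^2))$.

(c) [22] If changing the $i$-th of several independent arguments changes a function by at most $c_i$, it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum_ic_i^2)$.

(d) [23] The part $G^{\le D}$ of degree at most $D$ of the Hermite expansion of $G$ satisfies $\|G^{\le D}\|_2^2\le2^D\|G\|_{3/2}^2$.

By A1), the noise densities are symmetric and unimodal, are at most $C$, and are at least $c$ on $[-1,1]$. Taylor's formula for $V_i$ also gives the relative entropy bound

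$$\mathrm{KL}(e_k+a\,\|\,e_k+b)\le L|a-b|^2.\tag{15}$$

### A. Proof of Lemma 1

We first derive exponential forgetting by the usual exponential weighting argument. On a finite horizon, the zero-state response $e\mapsto x$ is a bi-Lipschitz bijection, by A2) and A3). Almost everywhere, its derivative is $(I-M)^{-1}$, where the block $M_{kj}$ vanishes unless $1\le k-j\le n$. In the norm induced by $|\cdot|$, both $\|M\|$ and $\|(I-M)^{-1}\|$ are at most $L$.

Let $\theta=\log(1+1/(2L^2))$, and let $W$ multiply the $k$-th block by $\exp(\theta k/n)$. Then $\|WMW^{-1}-M\|\le1/(2L)$, and a Neumann series gives $\|W(I-M)^{-1}W^{-1}\|\le2L$. Hence two zero-state responses satisfy

$$|m_k-m_k'|\le2L\max_{j\ge1}\exp(-\theta j/n)\,|e_{k-j}-e'_{k-j}|.\tag{16}$$

Let $m_k^{(T)}$ be the value obtained from the zero state with forcing $e_{k-T},\cdots,e_{k-1}$. The constant forcing $-\Phi(0)$ keeps the state at zero. So for $T'>T$,

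$$|m_k^{(T')}-m_k^{(T)}|\le2L\sup_{j>T}\exp(-\theta j/n)\,|e_{k-j}+\Phi(0)|.\tag{17}$$

The second moment of the right side is at most $C(1+|\Phi(0)|^2)\,n\exp(-2\theta T/n)$. Thus $m_k^{(T)}$ converges almost surely and in $L^2$, and the limit defines a stationary solution. Every state can be reached from zero with $n$ forcing values. By (16), every stationary solution is therefore the limit in probability of the same approximants. This proves uniqueness.

By A3) and Lemma 4(a), each coordinate $G$ of $m_k^{(T)}$ is $\Lambda$-Lipschitz in the maximum norm as a function of the Gaussian variables, with $\Lambda=L^{3/2}$. Lemma 4(b), passage to the limit, and A4) give (5). It follows that $|\Phi(0)|\le E|m_k|+LE|\varphi_{k-1}|\le Cn$. By (17), some $T\le Cn\log(n/\delta)$ has $E|m_k-m_k^{(T)}|^2\le\delta^2/4$.

It remains to approximate $G$. Almost everywhere, $\sum_i|\partial_iG|\le\Lambda$, so $\sum_iE(\partial_iG)^2\le\Lambda^2$. The Hermite terms of degree above $D=\lceil16\Lambda^2/\delta^2\rceil$ therefore have total squared norm at most $\delta^2/16$.

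Put $\pi_i=E|\partial_iG|$, so that $\sum_i\pi_i\le\Lambda$. By Lemma 4(d), the terms of degree at most $D$ that involve variable $i$ have total squared norm at most

$$\|(\partial_iG)^{\le D}\|_2^2\le2^D\Lambda^{2/3}\pi_i^{4/3}.$$

The sum over all $i$ with $\pi_i<\tau$ is at most $2^D\Lambda^{5/3}\tau^{1/3}$. Choose $\tau$ to make this equal to $\delta^2/16$. The remaining terms involve at most $\Lambda/\tau\le\exp(C\delta^{-2})$ variables. Treating both coordinates in this way gives (6) and (7). If $S$ is empty, add the lag $1$. ∎

### B. Proof of Lemma 2

Let $\nu_k=(X_k-Z_k)/\eta\in\mathbb Z^2$. Each coordinate of $\nu_k$ counts, up to sign, the cell boundaries between the corresponding coordinates of $x_k$ and $z_k$.

The sum of a unimodal density over a grid of mesh $\eta$ is at most $1/\eta$ plus its maximum. Condition on $\mathscr F_{k-1}\vee\mathscr A$, and integrate this bound over the shifts between $m_k$ and $z_k-e_k$. This gives

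$$E\|\nu_k\|_1\le C\eta^{-1}E|x_k-z_k|.\tag{18}$$

Inequality (18) does not use the hypothesis $E|x_k-z_k|\le4\delta$. Under that hypothesis, it gives $E\|\nu_k\|_1\le C\eta^2$. Define a mass function on $\mathbb Z^2$ by

$$\pi(\nu)=\Big(\frac{1-\eta^2}{1+\eta^2}\Big)^2\eta^{2\|\nu\|_1}.$$

Then $H(\nu_k)\le E[-\log\pi(\nu_k)]\le C\omega$. Since $H^*=H(X_1|\mathscr F_0\vee\mathscr A)$ and $X_1=Z_1+\eta\nu_1$, this proves (9).

Let $p(a|b)=\Pr(\langle\Phi(b)+e_1\rangle=a)$. Summing over all sequences $\mu_{1-n},\cdots,\mu_N$ in $\mathbb Z^2$, define

$$Q(Z_1^N|Z_{1-n}^0)=\sum_{\mu}\prod_{k=1-n}^N\pi(\mu_k)\prod_{k=1}^Np\big(Z_k+\eta\mu_k\,\big|\,(Z_{k-j}+\eta\mu_{k-j})_{j=1}^n\big).$$

For each $\mu$, the last product is a mass function in $Z_1^N$. Hence so is $Q$. Keeping only the term $\mu=\nu$ gives

$$E[-\log Q]\le C(N+n)\omega+N\,E[-\log p(X_1|X_0,\cdots,X_{1-n})].$$

The law of $X_1$ given $\mathscr F_0$ is $p(\cdot|\varphi_0)$. By A2), rounding all of $\varphi_0$ changes $\Phi$ by at most $L\eta/2$, regardless of $n$. By (15) and the data processing inequality, the last expectation is at most $H^*+C\eta^2$. Since $N\ge n$, (8) follows. ∎

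### C. Proof of Lemma 3

Write $f=f(\varphi_{k-1})$. Let $\tilde g$ be the median before truncation, and put $d=|\tilde g-f|$.

Suppose that $\tilde g\ge f+\eta$. The event that the first coordinate of $X_k$ is below $\tilde g$ has $q$-probability at most $1/2$. Its true conditional probability is $\Pr(\varepsilon_k<d-\eta/2\mid\mathscr F_{k-1})\ge\frac12+c\min(d,1)$. The case $\tilde g\le f-\eta$ is symmetric.

The expected relative entropy of the true conditional law with respect to $q$ is $E[-\log q(X_k)]-H^*$. Pinsker's inequality therefore gives

$$E\min(d^2,1)\le\eta^2+C\big(E[-\log q(X_k)]-H^*\big).$$

Finally,

$$(g-f)^2\le8B_0^2\min(d^2,1)+2(|f|-B_0)_+^2.$$

By (5) and the choice of $B_0$, the last term has expectation at most $\eta^2$. ∎

### D. Proof of Theorem 4

All limits below are as $n\to\infty$ with $\lambda$ fixed. Let $\rho=10^{-3}$ and $\theta=\rho(1-1/\lambda)$. Choose $0<a\le\theta^2/100$ with $1/a$ an integer, and a prime $P$ between $\exp(a^2n/40)$ and $\exp(a^2n/20)$.

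*Step 1. The sequences.* Call $s:\mathbb Z_P\to\{\pm1\}$ *admissible* if it has two properties.

- For $t\ne t'$, the set $D_{t,t'}=\{0\le i<n:s_{t-i}\ne s_{t'-i}\}$ has at least $n/3$ elements.
- For every $J\subset\{1,\cdots,2n\}$ with $2^{|J|}\le\sqrt P$, and every Boolean function $h$, we have $h(s_{t-J})\ne s_t$ for at least $0.4P$ values of $t$.

A uniformly random $s$ is admissible with probability $1-o(1)$. For the first property, the $n$ pairs $\{t-i,t'-i\}$ form a forest, because $P>n$ is prime. So $|D_{t,t'}|$ is binomial, and the property fails with probability at most $P^2\exp(-n/18)$. For the second, the errors at $t=2n+1,\cdots,P$ are independent fair bits. So it fails with probability at most $2^{2n+\sqrt P}\exp(-cP)$, with an absolute $c>0$.

*Step 2. The systems.* For admissible $s$ and $\zeta=(\zeta_0,\cdots,\zeta_{n-1})\in\mathbb R^n$, define

$$A_{t,t'}(\zeta)=\frac1{|D_{t,t'}|}\sum_{i\in D_{t,t'}}s_{t-i}\zeta_i,\qquad R_t(\zeta)=\min_{t'\ne t}A_{t,t'}(\zeta).$$

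Each $R_t$ is $1$-Lipschitz. Since $A_{t',t}=-A_{t,t'}$, we have $R_t+R_{t'}\le0$ for $t\ne t'$. In particular, at most one $R_t$ is positive.

Let $\psi$ be the continuous function that is $0$ on $(-\infty,0]$, is the identity on $[0,1-\rho]$, has slope $\lambda$ on $[1-\rho,1-\theta]$, and is $1$ on $[1-\theta,\infty)$. Set

$$f(\zeta)=\sum_{t\in\mathbb Z_P}s_{t+1}\psi(R_t(\zeta)).$$

Then $|f|\le1$. If $R_t(\zeta)>0$ and $R_{t'}(\zeta')>0$ with $t\ne t'$, then

$$|f(\zeta)-f(\zeta')|\le\lambda\big(R_t(\zeta)+R_{t'}(\zeta')\big)\le\lambda\big(R_t(\zeta)-R_t(\zeta')\big)\le\lambda|\zeta-\zeta'|.$$

In the other cases, only one summand is involved. So $f$ is $\lambda$-Lipschitz. Since $f$ is bounded and the noise is Gaussian, the $n$-step transition satisfies Doeblin's condition, and there is a unique stationary solution.

Write $m_k=y_k-\varepsilon_k$. Say that the system is *locked at time $k$ with phase $t$* if $m_{k-i}=s_{t-i}$ for $0\le i<n$. Call a window of $n$ noise values *$r$-regular* if all its averages $A_{t,t'}$ have modulus at most $r$. A window fails to be $r$-regular with probability at most $2P^2\exp(-r^2n/6)$.

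If the system is locked with phase $t$ and the noise window is $\theta$-regular, then $R_t\ge1-\theta$. One step later, it is therefore locked with phase $t+1$. Put $\beta=2P^2\exp(-\theta^2n/6)$.

*Step 3. Reaching a lock.* Let $T=3n/a$. We claim that, from every initial state,

$$\Pr(\text{locked at time }T)\ge\tfrac14\exp(-12an).\tag{19}$$

Add to the system a control $v_k$, depending on past outputs, with $|v_k|\le2a$. Write $y_k=b_k+\varepsilon_k$, where $b_k$ is the value of $f$ plus the control. The rule below keeps $|b_k|\le1$. We analyze it on the event that every noise window within $[1,T]$ is $a$-regular. This event has probability at least $1/2$ for large $n$.

(1) Use no control for $n$ steps.

(2) Move the value of $f$ toward zero by as much as possible, up to $2a$. Continue for $n/a$ steps, but stop earlier if some $R_t$ exceeds $1-\rho$. Before stopping, $|f|\le\max|b|+a$, where the maximum is over the window. So each new value satisfies $|b_k|\le(\max|b|-a)_+$. If there is no early stop, the window of $b$ ends at zero.

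(3) After an early stop with $R_t>1-\rho$, use no control for $n$ steps. Assign to each entry $b$ the deficit $1-\sigma b\ge0$, where $\sigma$ is the corresponding symbol of $s$, continuing from phase $t$. At the stop, the deficits over each $D_{t,t'}$ sum to at most $(\rho+a)n\le2\rho n$. Let $d_1,d_2,\cdots$ be the new deficits. The old positions in $D_{t+i,t'+i}$ come from $D_{t,t'}$, so after $i$ steps,

$$1-R_{t+i}\le7\rho+\frac3n\sum_{l=1}^id_l.$$

As long as the right side is below one, it also bounds $d_{i+1}$, because $\psi(r)\ge\min(r,1)$. By induction, it is at most $7\rho(1+3/n)^i<1$ for all $i<n$. So all $n$ new deficits are below one.

(4) In either case, the window now satisfies $s_{t-i}b_{k-i}\ge0$ for all $i$, for a known current phase $t$. If there was no early stop, take $t=0$. For $n/a$ steps, move the value of $f$ toward the next symbol $s_{t+1}$ by as much as possible, up to $2a$, and advance the phase.

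Suppose that $s_{t-i}b_{k-i}\ge\gamma\ge0$ throughout the window. Then $R_t\ge\gamma-a$. If $R_t>0$, this gives $s_{t+1}f\ge\gamma-a$. If $R_t\le0$, every other $R_{t'}$ is at most $a-\gamma$, and the same inequality follows. So the new entry satisfies $s_{t+1}b_{k+1}\ge\min(\gamma+a,1)$. After $n/a$ steps, the window of $b$ agrees exactly with $s$.

(5) Use no control until time $T$. At least $n$ steps remain. Since $R_t\ge1-a\ge1-\theta$ for the current phase, $f$ produces the successive symbols of $s$. So the last $n$ values of $f$ form a window of $s$, which is the event in (19).

This event depends only on the output path. The relative entropy of the controlled path law with respect to the uncontrolled one is at most $T(2a)^2/2=6an$. If $\pi$ is the uncontrolled probability of the event, data processing gives $\frac12\log(1/\pi)-\log2\le6an$. This proves (19).

*Step 4. The stationary law.* By stationarity and Step 2,

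$$\Pr(\text{unlocked at }0,\ \text{locked at }T)=\Pr(\text{locked at }0,\ \text{unlocked at }T)\le T\beta.$$

With (19) and $a\le\theta^2/100$, this gives $\Pr(\text{unlocked})\le4T\beta\exp(12an)=o(1)$.

Let $\pi_t$ be the probability of being locked with phase $t$. Then $\pi_{t+1}\ge\pi_t-\beta$ for all $t$, so any two of these probabilities differ by at most $P\beta$. As $P^2\beta=o(1)$, the phase at time $-2n$ is uniform up to $o(1)$ in total variation. It is independent of the later noise. The lock persists for the next $P$ steps except with probability at most $P\beta$.

Hence, uniformly over admissible $s$, the law of $(m_k,y_k)$ for $-2n<k\le P-2n$ is within $o(1)$ in total variation of that of

$$(s_{\tau+k},\ s_{\tau+k}+\varepsilon_k),\tag{20}$$

where $\tau$ is uniform on $\mathbb Z_P$ and independent of the noise.

*Step 5. The lower bounds.* Take all admissible $s$ as the family, and let $c_\lambda=a^2/80$. When $m_k=\pm1$, a prediction with the wrong sign has squared error at least one. Here zero is assigned the sign $+1$.

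For (i), use (20) and condition on the noise and the inputs. The sign of $g(x_{-J})$ is then a Boolean function of $s_{\tau-J}$. By admissibility, it differs from $s_\tau$ with probability at least $0.4$. So the mean square error in the true system is at least $0.4-o(1)>1/3$.

For (ii), note that $N\le P-2n$, and take $s$ uniformly random in (20). Then $s_{\tau+k}$ is a fair sign independent of the earlier observations, so every predictor has the wrong sign with probability $1/2$. Conditioning on admissibility and returning to the true systems change this probability by $o(1)$. The error averaged over the family thus exceeds $1/3$, and so does the error for some member. ∎
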